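# Spare and Pay: The Price of Exact Degree Bounds in LP-Based Rounding of Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravi and Singh showed that, in an unweighted graph, a spanning tree exceeding LP-feasible degree bounds by at most one can be made to *spare* any one chosen vertex, that is, to respect its bound. We study how far this guarantee extends to graphs with edge costs and to an independent set of $p\ge1$ spared vertices.

If the tree may cost no more than the LP optimum, the worst-case excess at the other vertices is exactly $p$. If the tree must be an MST and some fractional MST meets the bounds, the worst-case excess is exactly $\max\{1,\lfloor (p+2)/4\rfloor\}$, except for $p\in\{4,5,8,9,13\}$, where it may be one larger. The lower bounds are outerplanar integrality gap examples, and the upper bounds are attained in polynomial time. When $p$ is unrestricted, achieving excess $n^{1-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$, even with two edge costs.

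## 1 Introduction

Approximation algorithms for low degree spanning trees allow every vertex a little more than its degree bound. In a network, however, some nodes may have no room for an additional link. We ask how much the other nodes must pay if these are to be spared.

An *instance* consists of a connected graph $G=(V,E)$ on $n$ vertices, non-negative edge costs $c$, an integer bound $B_v$ for each vertex $v$, and an independent set $S\subseteq V$. A spanning tree $T$ *spares* $S$ if $\deg_T(s)\le B_s$ for all $s\in S$. Its *excess* is $\max_v(\deg_T(v)-B_v)$. Some restriction on $S$ is needed, since the case $S=V$ contains the Hamiltonian path problem. For independent $S$, sparing is a matroid intersection problem, and the difficulty lies in controlling the other degrees.

Let $opt_{LP}$ be the least cost of a point $x$ in the spanning tree polytope with $x(\delta(v))\le B_v$ for all $v$, and let $c_{MST}$ be the cost of a minimum spanning tree. An instance is *LP-feasible* if such a point exists. It is *MST-feasible* if moreover $opt_{LP}=c_{MST}$.

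### 1.1 Previous Work

Fürer and Raghavachari [5] obtained excess one in unweighted graphs. Ravi and Singh [10, Theorem 4] added that any one vertex can be spared. They used a forest version of this fact to find an MST of excess $k$ in MST-feasible instances with $S=\emptyset$, where $k$ is the number of distinct costs in an MST. Hasanvand [8] gives degree bounds for highly connected unweighted graphs that also improve at one chosen vertex.

With arbitrary costs, Goemans [6] obtained excess two at cost at most $opt_{LP}$, and Singh and Lau [11] obtained excess one. Zenklusen [12] extended constant additive guarantees to matroid constraints at the vertices. These guarantees allow a violation at every vertex.

If there are bounds only on an independent set, Frank [4, Theorem 9.1.16] characterizes when they can be met. Brause, Harant, Hörsch and Mohr [2] find a cheapest tree meeting them by matroid intersection. The remaining degrees are not controlled.

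The closest negative result we know is due to Bansal, Khandekar and Nagarajan [1]. They show that the LP for arborescences with out-degree bounds has no cost-preserving rounding with constant additive violation. After splitting vertices, in-degree constraints act as exact bounds on an independent set, so their example already points to unbounded excess at cost $opt_{LP}$. We determine the dependence on the number of spared vertices, both in that setting and for MSTs.

### 1.2 Our Work and Contributions

Our main theorem concerns the setting of [10], in which the tree must be an MST.

**Theorem 1.** *Let $p\ge1$ and $t(p)=\max\{1,\lfloor (p+2)/4\rfloor\}$.*

1. *There is an outerplanar MST-feasible instance with $|S|\le p$ in which every MST sparing $S$ has excess at least $t(p)$.*
2. *Given an MST-feasible instance with $|S|\le p$, one can find in polynomial time an MST sparing $S$ whose excess is at most $t(p)$ if $p\notin\{4,5,8,9,13\}$, and at most $t(p)+1$ otherwise.*

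Thus, in an MST-feasible instance, an MST of excess one can spare any three independent vertices, but not always six. The price is about four times as high when the degree bounds are allowed to raise the LP cost.

**Theorem 2.** *Let $p\ge1$.*

1. *There is an outerplanar LP-feasible instance with $|S|=p$ and all bounds equal to 2, in which every spanning tree that spares $S$ and costs at most $opt_{LP}$ has excess at least $p$.*
2. *Given an LP-feasible instance with $|S|\le p$, one can find in polynomial time a spanning tree that spares $S$, costs at most $opt_{LP}$ and has excess at most $p$.*

For $p=1$, this adds the spared vertex of Ravi and Singh to the theorem of Singh and Lau. Part 1 shows that a second vertex cannot be added.

Both lower bounds are relative to the LP, and both use many distinct costs. Two costs already force almost the same excess as in Theorem 1. For unrestricted $p$ they also give a computational obstacle.

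**Theorem 3.** *The following hold with all costs in $\{1,2\}$.*

1. *For each $p\ge4$ there is an MST-feasible instance with $|S|\le p$ in which every MST sparing $S$ has excess at least $\lfloor p/4\rfloor$.*
2. *For each fixed $0<\varepsilon<1$, with $|S|$ unrestricted, it is NP-hard to distinguish instances in which some MST meets all the bounds from instances in which every MST sparing $S$ has excess greater than $n^{1-\varepsilon}$.*

In particular, no guarantee of the form $B_v+f(k)$ survives when an arbitrary independent set must be spared. The proofs rest on the following ideas.

- A spared vertex with three edges and bound two passes a choice from one cost class to another. Chains of such vertices force many edges at one hub to be chosen together (Section 3).
- We measure the *range* of a vertex, the difference between its largest and smallest degree over a face of the polytope of sparing trees. On a face of dimension $d\ge1$, the ranges of any $w\ge1$ unspared vertices sum to at most $p+2d+w-2$ (Section 4). This inequality is our main technical contribution.
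- We use iterative relaxation, as in [11], and drop a degree constraint once every tree in the current face satisfies it up to the allowed excess. The range inequality then gives the upper bound in Theorem 2. One further step of randomized rounding gives the upper bound in Theorem 1 (Section 5).

## 2 Structure of Sparing Trees

In this section we describe the faces of the polytope of trees that spare $S$. The tools are standard ones from matroid intersection.

### 2.1 LP Relaxation

Write $E(U)$ for the set of edges with both ends in $U$. The spanning tree polytope is
$$SP_G=\{x\ge0:\ x(E)=n-1,\ \ x(E(U))\le|U|-1\text{ for all }\emptyset\ne U\subseteq V\}.$$
We identify trees with their incidence vectors, and put
$$P=\{x\in SP_G:\ x(\delta(s))\le B_s\text{ for all }s\in S\}.$$
Since $S$ is independent, the sets $\delta(s)$ are disjoint, and the bounds on $S$ define a partition matroid. Edmonds' theorem that the intersection of two matroid polytopes is integral gives the following.

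**Lemma 1.** [3] *The extreme points of $P$ are the spanning trees that spare $S$.*

We call the extreme points of a face of $P$ its *trees*.

### 2.2 Laminar Structure of a Face

Fix a nonempty face $\Phi$ of $P$ and a point $x$ in its relative interior. Delete the edges with $x_e=0$, since no tree of $\Phi$ uses them. Call a remaining edge *fractional* if $x_e<1$.

A nonempty set $U\subseteq V$ is *tight* if $x(E(U))=|U|-1$. Every tree of $\Phi$ induces a connected subgraph on every tight set. Let $\mathcal L$ be a maximal laminar family of tight sets. It contains $V$ and all singletons. We use the usual uncrossing lemma.

**Lemma 2.** [6, 11] *For every tight set $U$, the incidence vector of $E(U)$ lies in the span of the incidence vectors of the sets $E(L)$, $L\in\mathcal L$.*

The *children* of a non-singleton $L\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in it. The *class* of $L$ is the set of edges joining different children of $L$. The classes partition the edges, and every tree of $\Phi$ contains an edge of every class.

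**Lemma 3.** *If the class of $L$ contains an edge $e$ with $x_e=1$, then $L$ has exactly two children and its class is $\{e\}$.*

*Proof.* Let $e$ join the children $C$ and $C'$. The edges of $E(C)\cup E(C')\cup\{e\}$ have total value $|C\cup C'|-1$. Hence $C\cup C'$ is tight and no other edge joins $C$ to $C'$. By maximality, $C\cup C'\in\mathcal L$, so $C\cup C'=L$. ∎

Call $L$ *rigid* in this case, and call every other non-singleton member of $\mathcal L$ *flexible*. All edges in the class of a flexible set are fractional.

### 2.3 A Bipartite Graph for the Face

Let $S'$ consist of the vertices $s\in S$ that satisfy $x(\delta(s))=B_s$ and have a fractional edge. Define a bipartite multigraph $H$ as follows. One side has a node for each flexible set. The other side consists of $S'$ and an additional node $\star$.

The edges of $H$ are the fractional edges of $G$. An edge in the class of $L$ joins the node $L$ to its end in $S'$, if it has one, and to $\star$ otherwise. This is well defined because $S$ is independent.

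The *cycle rank* $\gamma$ of a multigraph is its number of edges, minus its number of nodes, plus its number of components.

**Lemma 4.** *We have $\gamma(H)=\dim\Phi$, and $H$ has no bridge.*

*Proof.* The affine hull of $\Phi$ is defined by the constraints tight at $x$. By Lemma 2, a vector $z$ is parallel to it exactly when $z$ sums to zero on every class and on every $\delta(s)$ with $s\in S$ and $x(\delta(s))=B_s$.

By Lemma 3, this says that $z$ is supported on the fractional edges and sums to zero at every node of $H$. (The equation at $\star$ follows from the others.) These vectors are the circulations of $H$ when its edges are directed from one side to the other. They form a space of dimension $\gamma(H)$.

A fractional edge belongs to some trees of $\Phi$ but not to all. Hence some circulation is nonzero on it, and it is not a bridge. ∎

## 3 Lower Bounds

### 3.1 Fans

A *fan* of length $q$ consists of a path $u_1,s_1,u_2,s_2,\dots,u_q,s_q$, a *hub* $h$, and the *spokes* $hs_1,\dots,hs_q$. The costs are
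$$c(u_is_i)=0,\qquad c(hs_i)=i,\qquad c(s_{i-1}u_i)=i\quad(i\ge2).$$
All vertices of the path have bound 2. The vertices $s_1,\dots,s_{q-1}$ belong to $S$.

In both graphs below, Kruskal's algorithm shows that every MST contains all edges of cost zero. It also contains exactly one of $hs_i$ and $s_{i-1}u_i$, for each fan and each $i\ge2$.

**Lemma 5.** *If a tree with these two properties spares $S$ and contains $hs_1$, then it contains every spoke of that fan.*

*Proof.* Suppose it contains $hs_i$ with $i<q$. This edge and $u_is_i$ exhaust the bound of $s_i$. So $s_iu_{i+1}$ is absent and $hs_{i+1}$ is present. ∎

*Proof of Theorem 2(1).* Take one fan of length $q=p+1$. Add a vertex $a$, an edge $ha$ of cost 0 and an edge $au_1$ of cost $3/2$. Set $B_h=B_a=2$. The graph is a cycle with chords at $h$, so it is outerplanar.

The spokes and the edges of cost zero form an MST $T_1$. The Hamiltonian path $T_0=h,a,u_1,s_1,\dots,u_q,s_q$ costs $c_{MST}+1/2$. The point $\frac1qT_1+(1-\frac1q)T_0$ has degree 2 at $h$ and at most 2 elsewhere. Therefore $opt_{LP}<c_{MST}+1/2$.

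All costs are multiples of $1/2$, so a tree of cost at most $opt_{LP}$ is an MST. Every MST contains $hs_1$. If it spares $S$, then $h$ has degree $q+1=p+2$ by Lemma 5. ∎

*Proof of Theorem 1(1).* Let $t=t(p)$ and assume first that $p\ge2$. Take two fans of length $2t$, with hubs $h$ and $h'$, and identify their first vertices $u_1$ and $u_1'$. Add an edge $hh'$ of cost 0 and set $B_h=B_{h'}=t+1$. The graph is a cycle with non-crossing chords. The set $S$ is independent and has size $4t-2\le p$.

There is an MST that uses all spokes at $h$ and none at $h'$, and another with the roles reversed. Both have degree at most 2 away from the hubs. Their average has degree $t+1$ at each hub, so the instance is MST-feasible.

Every MST contains one of $hs_1$ and $h's_1'$, the two edges of cost 1. If it spares $S$, then by Lemma 5 the corresponding hub has degree $2t+1$. Its excess is therefore at least $t$.

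For $p=1$, use the graph and bounds for $t=1$, with $S=\emptyset$. The argument above shows that no MST meets all these bounds. ∎

### 3.2 Rings

We now use only two costs. Start with a tree of cost-1 edges, called the *core*. A *ring* of length $q\ge2$ has, for each $j\in\mathbb Z_q$:

- a *rung* $a_j,s_j,m_j,s_j',b_j$, which is a path of cost-1 edges between two core vertices $a_j,b_j$ through three new vertices;
- a new vertex $z_j$, joined to $s_j'$ and $s_{j+1}$ by edges of cost 2.

All new vertices have bound 2, and $S$ consists of the vertices $s_j$ and $s_j'$. Call $a_js_j$ a *left* edge and $s_j'b_j$ a *right* edge.

**Lemma 6.** *Let $G$ consist of a core and any number of rings.*

1. *An MST sparing $S$ contains the core and, in each ring, all left edges or all right edges.*
2. *For every choice of one side in each ring, some MST sparing $S$ contains all edges of the chosen sides and none of the opposite sides.*

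*Proof.* The cost-1 edges connect all vertices other than the $z_j$. So the MSTs consist of a spanning tree of that subgraph and one edge at each $z_j$. In particular, an MST omits at most one edge of each rung.

Suppose that it spares $S$. A vertex of $S$ to which some $z_j$ is attached must lose a rung edge. In a ring of length $q$ there are $q$ such vertices, and each rung edge has only one end in $S$. Hence each rung contains exactly one of these vertices and omits exactly one edge, incident with that vertex. No rung is complete, so the core is present.

If $z_j$ is attached to $s_{j+1}$, then $z_{j+1}$ cannot be attached to $s_{j+1}'$, and is attached to $s_{j+2}$. Thus either every $z_j$ is attached to $s_{j+1}$, or every $z_j$ is attached to $s_j'$. All right edges are present in the first case, and all left edges in the second.

For part 2, omit the left edges of a ring and attach each $z_j$ to $s_{j+1}$, or omit its right edges and attach each $z_j$ to $s_j'$. ∎

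*Proof of Theorem 3.* For part 1, let $t=\lfloor p/4\rfloor$. Take a single edge $ab$ as the core, and one ring with $2t$ rungs from $a$ to $b$. Set $B_a=B_b=t+1$. Then $|S|=4t$, and the average of the two trees in Lemma 6(2) meets all bounds. By Lemma 6(1), every MST sparing $S$ has degree $2t+1$ at $a$ or at $b$.

For part 2 we reduce from 3SAT and amplify by replication, a device also used for additive hardness in [9]. Let the formula have $m$ clauses of three literals each, and let $\ell=(13m)^{\lceil1/\varepsilon\rceil}$. The core is a star with center $r$ and a leaf $h_C$ for each clause $C$. Set $B_{h_C}=2\ell+1$ and $B_r=n$.

Each variable has a ring with $\ell$ rungs for each of its occurrences. For a positive occurrence in $C$, these rungs have left end $h_C$ and right end $r$. For a negative occurrence the ends are exchanged.

Read the right side of a ring as *true* and the left side as *false*. The chosen side then puts $\ell$ edges at $h_C$ for each false literal of $C$, and none for a true literal. By Lemma 6(2), a satisfying assignment gives an MST meeting all bounds.

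If the formula is unsatisfiable, Lemma 6(1) shows that every MST sparing $S$ has degree $3\ell+1$ at some $h_C$. Its excess is at least $\ell$. Finally, $n=1+m+12m\ell\le13m\ell$, and hence $\ell>n^{1-\varepsilon}$. ∎

## 4 A Bound on Degree Ranges

For a face $\Phi$ of $P$, define the *range* of a vertex $v$ by
$$\rho(v)=\max_T\deg_T(v)-\min_T\deg_T(v),$$
where $T$ runs over the trees of $\Phi$. In a fan, each spared vertex adds one to the range of the hub. The next theorem gives an upper bound in which each spared vertex likewise contributes one.

**Theorem 4.** *Let $|S|\le p$, let $\Phi$ be a face of $P$ of dimension $d\ge1$, and let $W\subseteq V\setminus S$ have size $w\ge1$. Then*
$$\sum_{v\in W}\rho(v)\le p+2d+w-2.$$

We use the notation of Section 2. We first count the fractional edges at $W$, and then show that the count has enough slack.

### 4.1 Counting Fractional Edges

Let $N_v$ be the number of fractional edges at $v$. Then $\rho(v)\le N_v$, and the inequality is strict if every tree of $\Phi$ contains a fractional edge at $v$.

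Call a vertex *plain* if it lies in neither $W$ nor $S'$. Call a member of $\mathcal L$, and its class, *branching* if at least two of its children meet $W$. The members meeting $W$ form a rooted tree with $w$ leaves, so at most $w-1$ members are branching. Let $b$ be the number of flexible branching members.

Form $H'$ from $H$ by identifying these $b$ nodes and $\star$ into a single node $o$, keeping loops. Identifying two nodes creates no bridge and raises the cycle rank by at most one. By Lemma 4, $H'$ has no bridge and $\gamma(H')\le d+b$.

For $s\in S'$, let $A(s)$ be the smallest member of $\mathcal L$ that contains $s$ and meets $W$. Let $k_s$ be the number of edges joining $s$ to $A(s)$ in $H'-o$, with $k_s=0$ if $A(s)$ is not a node of that graph. Let $j_s\le k_s$ be the number of these edges that, in $G$, have an end in $W$. Call $s$ *regular* if $j_s=k_s=1$.

We record four kinds of *savings*:

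- **(a)** a vertex $v\in W$ with $\rho(v)<N_v$;
- **(b)** a pair $(e,u)$, where $e$ is a fractional edge of a branching class and $u$ is a plain end of $e$;
- **(c)** a fractional edge of a non-branching class with two plain ends;
- **(d)** a vertex of $S'$ that is not regular.

Let $X_a,X_b,X_c,X_d$ be the numbers of savings of each kind, and let $X$ be their sum.

**Lemma 7.** $\displaystyle\sum_{v\in W}\rho(v)\le p+2(d+b)-X$.

*Proof.* Suppose there are $\lambda$ loops at $o$, and the components of $H'-o$ adjacent to $o$ are joined to it by $m_1,m_2,\dots$ edges. Then
$$\gamma(H')=\gamma(H'-o)+\lambda+\sum_i(m_i-1),\qquad \deg(o)=2\lambda+\sum_im_i.$$
Each $m_i$ is at least 2, since there is no bridge. The bundles of parallel edges between $s$ and $A(s)$ give $\gamma(H'-o)\ge\sum_s(k_s-1)^+$, where $y^+=\max\{y,0\}$. Hence
$$\deg(o)\le2(d+b)-2\sum_{s\in S'}(k_s-1)^+.\tag{1}$$

Next consider an edge $uv$ with $v\in W$, in the class of a non-branching set $L$. The child of $L$ containing $u$ misses $W$. Therefore $u\notin W$, and if $u\in S'$ then $L=A(u)$. We use this to account for all fractional edges.

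An edge of a branching class contributes 1 to $\deg(o)$ if it has an end in $S'$, and 2 otherwise. Its contribution thus equals its number of ends in $W$ plus its number of plain ends.

An edge of a non-branching class with no end in $S'$ contributes 1 to $\deg(o)$. It has either exactly one end in $W$ or two plain ends.

The remaining edges lie in $H'-o$, and together they have $\sum_sj_s$ ends in $W$. Consequently,
$$\sum_{v\in W}N_v=\deg(o)-X_b-X_c+\sum_{s\in S'}j_s.\tag{2}$$

The quantity $j_s-2(k_s-1)^+$ equals 1 if $s$ is regular and is at most 0 otherwise. Its sum over $S'$ is therefore at most $p-X_d$. Combine this with (1), (2) and $\sum_{v\in W}\rho(v)\le\sum_{v\in W}N_v-X_a$. ∎

### 4.2 Finding the Savings

For $v\in W$, let $C(v)$ be the largest member of $\mathcal L$ whose intersection with $W$ is $\{v\}$. These sets are pairwise disjoint. No member of $\mathcal L$ contained in $C(v)$ is branching. If $C(v)\ne V$, then its parent is branching.

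We say that $v$ *owns* the following savings:

- $v$ itself, if it is a saving of kind (a);
- each saving $(e,u)$ of kind (b) with $u\in C(v)$;
- each saving of kind (c) or (d) lying inside $C(v)$.

No saving has two owners.

**Lemma 8.** *Suppose $v\in W$ owns no saving. Then no fractional edge at $v$ lies inside $C(v)$. Moreover, if $C(v)\ne V$, then the parent of $C(v)$ is rigid.*

*Proof.* Every $s\in S'\cap C(v)$ is regular and has $A(s)\subseteq C(v)$. Since $v$ is the only vertex of $W$ in $C(v)$, we have:

$(*)$ for each $s\in S'\cap C(v)$, the class of $A(s)$ contains exactly one edge at $s$, and this is a fractional edge $sv$.

Suppose some fractional edge at $v$ lies inside $C(v)$. Choose a minimal $L\subseteq C(v)$ whose class contains such an edge. Then $L$ is flexible. If all edges of its class were incident with $v$, every tree of $\Phi$ would contain a fractional edge at $v$, and $v$ would own a saving of kind (a). So the class contains a fractional edge $e$ not incident with $v$.

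The edge $e$ has no end in $W$ and is not a saving of kind (c). It therefore has an end $s\in S'$. Since $L$ contains $s$ and $v$, we have $A(s)\subseteq L$. By $(*)$ and the minimality of $L$, we get $A(s)=L$. But then $e$ and $sv$ are two edges at $s$ in this class, contradicting $(*)$. This proves the first assertion. Together with $(*)$, it also shows that $S'\cap C(v)=\emptyset$.

Now suppose that $C(v)$ has a flexible parent $K$. Each tree of $\Phi$ is connected on $K$, so it contains an edge of the class of $K$ with an end $u\in C(v)$. This edge is fractional and its class is branching. The vertex $u$ is not in $S'$, and it is not plain because $v$ owns no saving of kind (b). Hence $u=v$. Every tree of $\Phi$ thus contains a fractional edge at $v$, which gives a saving of kind (a), a contradiction. ∎

*Proof of Theorem 4.* If $w=1$, then $b=0$ and $C(v)=V$. If $v$ owns a saving, Lemma 7 gives $\rho(v)\le p+2d-1$. Otherwise Lemma 8 gives $\rho(v)=0\le p+2d-1$.

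Let $w\ge2$. There are at most $w-1-b$ rigid branching sets, and each has two children by Lemma 3. By Lemma 8, at most $2(w-1-b)$ vertices of $W$ own no saving. Therefore
$$X\ge w-2(w-1-b)=2b+2-w,$$
and Lemma 7 gives the result. ∎

## 5 Rounding Using Degree Ranges

One algorithm proves both upper bounds. It takes an integer $t\ge1$, the allowed excess, and runs in *cost mode* for Theorem 2 or in *MST mode* for Theorem 1.

**Algorithm Spare-and-Pay**

1. **Initialization.** In cost mode let $\Phi=P$. In MST mode let $\Phi$ be the face $\{x\in P:c(x)=c_{MST}\}$.
2. **Relaxation.** Let $W$ be the set of vertices $v$ that have degree at least $B_v+t+1$ in some tree of $\Phi$. If $W=\emptyset$, return a cheapest tree of $\Phi$.
3. **Optimization.** Compute an optimal extreme point $x$ of the following LP.
   - In cost mode, minimize $c(x)$ subject to $x\in\Phi$ and $x(\delta(v))\le B_v$ for $v\in W$.
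   - In MST mode, choose $v_0\in W$, and minimize $x(\delta(v_0))$ subject to $x\in\Phi$ and $x(\delta(v))\le B_v$ for $v\in W\setminus\{v_0\}$.
4. **Descent.** If $x$ lies in a proper face of $\Phi$, replace $\Phi$ by the smallest face containing $x$ and go to Step 2.
5. **Rounding.** Write $x$ as a convex combination of trees of $\Phi$, and return one of least excess among them.

The dimension of $\Phi$ drops in each descent, so there are at most $|E|$ rounds. The polytope $P$ has a polynomial time separation oracle. Optimizing over its faces with added degree constraints, finding the smallest face containing a point, and decomposing a point into extreme points all take polynomial time [7].

The set $W$ is disjoint from $S$, and it can only shrink as $\Phi$ shrinks. At each execution of Step 2, the face $\Phi$ contains a point of cost at most $opt_{LP}$ that meets the bounds on $W$. This holds initially by the feasibility assumption. If it holds in one round, then the point computed in Step 3 has the same properties; in MST mode, the bound at $v_0$ follows from optimality. So it holds in the next round too.

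It follows that a tree returned in Step 2 spares $S$, costs at most $opt_{LP}$ and has excess at most $t$. In MST mode, every tree of $\Phi$ is an MST sparing $S$. It remains to analyze Step 5.

**Lemma 9.** *Suppose the algorithm reaches Step 5, and let $d=\dim\Phi$ and $w=|W|$. Then $1\le d\le w$ in cost mode and $1\le d\le w-1$ in MST mode. In both modes, $\rho(v)\ge t+2$ for all $v\in W$.*

*Proof.* The point $x$ lies in the relative interior of $\Phi$. If $d$ exceeded the number of degree constraints in Step 3, we could move $x$ both ways along a line in $\Phi$ without changing their left-hand sides. This is impossible for an extreme point, which proves the upper bounds on $d$.

For $v\in W$, the largest degree of $v$ on $\Phi$ is at least $B_v+t+1\ge x(\delta(v))+t+1$. So this degree is not constant on $\Phi$, and $d\ge1$. As $x$ is in the relative interior, the smallest degree is strictly less than $x(\delta(v))$. The integer $\rho(v)$ therefore exceeds $t+1$. ∎

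*Proof of Theorem 2(2).* Run the algorithm in cost mode with $t=p$. If it reached Step 5, then Lemma 9 and Theorem 4 would give
$$(p+2)w\le\sum_{v\in W}\rho(v)\le p+3w-2.$$
This says $(p-1)w\le p-2$, which is false for $p,w\ge1$. So the algorithm returns in Step 2. ∎

*Proof of Theorem 1(2).* First let $p\notin\{4,5,8,9,13\}$, and run the algorithm in MST mode with $t=t(p)$. For these values of $p$,
$$\text{either}\quad t=1\text{ and }p\le3,\qquad\text{or}\quad t\ge2\text{ and }p\le\min\{4t+1,\,5t-3\}.\tag{3}$$

Suppose Step 5 is reached. Lemma 9 and Theorem 4 give $w\ge2$ and
$$(t+2)w\le\sum_{v\in W}\rho(v)\le p+3w-4.\tag{4}$$
For $t=1$ this forces $p\ge4$, contrary to (3). So $t\ge2$.

Choose a random tree $T$ from the convex combination in Step 5. Vertices outside $W$ exceed their bounds by at most $t$. Fix $v\in W$, and let $\mu_v$ be its smallest degree on $\Phi$. The variable $\deg_T(v)-\mu_v$ is non-negative and has mean at most $B_v-\mu_v$. Also $\rho(v)\ge B_v+t+1-\mu_v$. Markov's inequality gives
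$$\Pr[\deg_T(v)\ge B_v+t+1]\le\frac{B_v-\mu_v}{B_v+t+1-\mu_v}\le1-\frac{t+1}{\rho(v)}.$$

Sum over $W$, and use (4) together with $\sum_v1/\rho(v)\ge w^2/\sum_v\rho(v)$. The probability that $T$ has excess greater than $t$ is at most
$$w-\frac{(t+1)w^2}{p+3w-4}.$$
This is less than one exactly when
$$p<g(w):=(t-2)w+t+5+\frac{t+1}{w-1}.$$
We verify this inequality from (3).

- For $w=2$, we have $g(2)=4t+2>p$.
- For $w=3$, we have $g(3)=(9t-1)/2$. This exceeds the average of $4t+1$ and $5t-3$, which is at least $p$.
- For $w\ge4$, we have $g(w)>4(t-2)+t+5=5t-3\ge p$.

Some tree of the combination therefore has excess at most $t$, and Step 5 returns such a tree.

For $p=4,5,8,9,13$, apply the result with $p$ replaced by $6,6,10,10,14$, respectively. In each case this raises $t(p)$ by one. ∎

We have not determined which of $t(p)$ and $t(p)+1$ is correct for these five values. In particular, the largest number of independent vertices that an MST of excess one can spare in every MST-feasible instance is three, four or five.
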